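# Exactly Optimal Codes and the Limit of Lossy Maximum Likelihood for Generic Finite-Alphabet Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix finite source and reproduction alphabets and a normalized single-letter distortion function under which no two reproduction letters are equivalent. We prove that a dense $G_\delta$ set of stationary ergodic sources, in Ornstein's $\bar d$ metric, has the following property. At every distortion level $0<D<D_{\max}$, the optimal stationary test channel is unique and deterministic. It is a stationary code $\phi_D$, possibly with an infinite window, satisfying

$$E\rho(X_0,\phi_D(X)_0)=D,\qquad h(\phi_D(X))=R(D).$$

The same result holds within the class of B-processes. For these sources, every asymptotically optimal compressor outputs $\phi_D(X)$ up to a vanishing fraction of symbols, and lossy maximum likelihood over Markov chains of slowly growing order recovers this sequence. If the source is also a B-process, a stationary refit of the estimated chain converges in $\bar d$ to the law of $\phi_D(X)$. Memoryless sources with $D_{\max}>0$ belong to the exceptional set.

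## 1 Introduction

Let $X=(X_t)$ be a stationary ergodic source on a finite alphabet. In lossless compression, the object to be modeled is the observed string $X_1^n$. Its law can often be learned in a strong sense: Ornstein and Weiss (1990) [20] show that every B-process can be estimated in the $\bar d$ metric.

When distortion $D$ is allowed, Kontoyiannis and Zhang (2002) [15] measure the quality of a reproduction law $Q$ by its *lossy likelihood*

$$Q(B(X_1^n,D)),$$

the probability of the distortion ball around the data. Maximizers are called lossy maximum likelihood estimators (MLEs). Harrison (2003) [6] and Harrison and Kontoyiannis [7, 8] prove that they approach the set of best laws in a given family, under mixing and compactness conditions on the family. As [6] points out, that set need not be a single point.

Here we ask what lossy maximum likelihood is estimating when the family becomes rich enough to approximate every reproduction process. Is there one optimal process, and is it found in the $\bar d$ sense? Is there even one optimal reproduction *sequence*, which would play the part that $X_1^n$ plays in the lossless case?

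These questions turn on the difference between two formulas for the rate distortion function:

$$R(D)=\min\{I(W): W\text{ a stationary test channel with distortion at most }D\},\tag{1.1}$$

$$R(D)=\inf\{h(\phi(X)):\phi\text{ a stationary code with distortion at most }D\}.\tag{1.2}$$

Here $I$ is the information rate and $h$ is the entropy rate. The second formula, for $D>0$, is the sliding-block coding theorem of Gray, Neuhoff and Ornstein (1975) [5]. In the textbook examples the minimizer in (1.1) is noisy and the infimum in (1.2) is not attained. Mao, Gray and Linder (2011) [17] note the lack of simple conditions for an optimal stationary code to exist, and show that the memoryless Gaussian source has none. An example at one distortion level can be manufactured by adding noise to a process that can be recovered without error, using Kieffer (1981) [13]. We know of no earlier attainment result for a dense class of sources.

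Our main result, Theorem 4.3, says that the textbook examples are exceptional in the sense of Baire category. For a generic ergodic source, and for all $0<D<D_{\max}$ simultaneously, (1.1) has exactly one minimizer, and that minimizer is a code attaining (1.2). In particular, any ergodic source acquires this property after an arbitrarily small fraction of its symbols is changed.

Theorem 4.4 draws the statistical conclusions. Good codes are known to reproduce the empirical *statistics* of an optimal test channel [12, 23]. For a generic source they reproduce the same *sequence*, and lossy MLEs find it. The equality $h(\phi_D(X))=R(D)$ is also just what $\bar d$-consistency requires (Corollary 3.2).

Generic uniqueness of minimizers is an old theme. Stechkin (1963) [22] proves it for nearest points and Mañé (1996) [16] for minimizing measures, and Brémont (2008) [2] shows that generic optimizing measures have zero entropy. Those arguments perturb the problem within a linear space. Here the distortion function is fixed, only a finite-valued source may be altered, and one perturbation must serve a continuum of distortion levels. Our device is to write into the source some checksums of its own good reproductions.

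Both alphabets are finite throughout, and the distortion function satisfies (2.1) below. The main theorem is a category statement. It does not cover memoryless sources, and we do not decide whether it covers any Markov source with $D_{\max}>0$.

## 2 Optimal joinings

Let $S$ and $T$ be the source and reproduction alphabets. We assume that $\rho:S\times T\to[0,\infty)$ satisfies

$$\min_y\rho(x,y)=0\ \text{ for each }x,\tag{2.1a}$$

$$\rho(\cdot,y)\ne\rho(\cdot,y')\ \text{ whenever }y\ne y',\tag{2.1b}$$

$$\rho(\cdot,y)\not\equiv0\ \text{ for each }y.\tag{2.1c}$$

The first condition is the usual normalization, and the third excludes a case where $R\equiv0$. The second cannot be dropped (Section 4.3.4). Hamming distortion on two or more letters satisfies all three.

Write $\rho_{\max}:=\max\rho$. For strings of length $n$, let $\rho_n$ be the average distortion per letter and $d_n$ the fraction of disagreements. Logarithms are natural, processes are indexed by $\mathbb Z$, and $P_n$ is the $n$th marginal of $P$. We abbreviate upper and lower semicontinuous to u.sc. and l.sc.

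A *stationary code* is a measurable map between sequence spaces that commutes with the shift. A *joining* of a stationary source $P$ is a stationary law $W$ of a pair $(X,Y)$ on $(S\times T)^{\mathbb Z}$ with $X\sim P$. It is *deterministic* if $Y=\phi(X)$ a.s. for a stationary code $\phi$. Put

$$h(X|Y):=\inf_n\frac1nH(X_1^n|Y_1^n),\qquad I(W):=h(X)-h(X|Y),\qquad \rho(W):=E\rho(X_0,Y_0).$$

For ergodic $P$ we use two standard results [1, 4]. The first is

$$R(D):=\inf_n\ \min_{E\rho_n(X_1^n,Y_1^n)\le D}\frac1nI(X_1^n;Y_1^n)=\min_{\rho(W)\le D}I(W).\tag{2.2}$$

The second is the source coding theorem. For $D\ge0$, $\delta>0$ and all large $\ell$, there is a map $U:S^\ell\to T^\ell$ with

$$\log|U(S^\ell)|\le\ell(R(D)+\delta),\qquad E\rho_\ell(X_1^\ell,U(X_1^\ell))\le D+\delta.\tag{2.3}$$

The function $R$ is convex, nonincreasing and continuous on $[0,\infty)$. Let $D_{\max}$ be its smallest zero. A minimizer on the right of (2.2) is *optimal at $D$*. For $\beta>0$, a joining is *$\beta$-optimal* if it attains

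$$F(P,\beta):=\min_W\,[I(W)+\beta\rho(W)].$$

We call $P$ *rigid* if, for every $\beta>0$, there is exactly one $\beta$-optimal joining and it is deterministic.

**Proposition 2.1.** Let $P$ be ergodic and rigid, and let $0<D<D_{\max}$. Exactly one joining is optimal at $D$. It is given by a stationary code $\phi_D$ with

$$E\rho(X_0,\phi_D(X)_0)=D,\qquad h(\phi_D(X))=R(D).$$

Any joinings $W_i$ with $\limsup_i\rho(W_i)\le D$ and $\limsup_iI(W_i)\le R(D)$ satisfy

$$W_i\{Y_0\ne\phi_D(X)_0\}\to0.\tag{2.4}$$

Moreover, on $(0,D_{\max})$ the function $R$ is strictly convex and $D\mapsto\phi_D(X)_0$ is continuous in probability.

The distance $\bar d(P,P')$ is the least value of $\operatorname{Prob}\{X_0\ne X_0'\}$ over stationary couplings of $P$ and $P'$. A *B-process* is a stationary coding of an i.i.d. process. We need the following facts [19, 21].

- The ergodic laws form a complete space under $\bar d$, and so do the B-processes.
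- Convergence in $\bar d$ implies weak convergence and convergence of entropy. The function $\bar d$ is weakly l.sc.
- Independent products and stationary codings of B-processes are B-processes. Mixing Markov chains of finite order are B-processes and are $\bar d$-dense among them.
- B-processes are *finitely determined*: if mixing processes converge to a B-process weakly and in entropy, then they converge in $\bar d$.

## 3 Lossy MLEs

Fix an ergodic source $P$ and $0<D<D_{\max}$. Let $B(x_1^n,D):=\{y\in T^n:\rho_n(x_1^n,y)\le D\}$.

Let $\Theta_k$ be the set of all transition matrices of order $k$ on $T$, with no positivity or mixing condition. Under $Q_\theta$, the first $k$ letters are uniform and the others follow $\theta$. Choose deterministic orders with

$$k_n\to\infty,\qquad |T|^{k_n}\log n=o(n),\tag{3.1}$$

and put $L_n(\theta):=-n^{-1}\log Q_\theta(B(X_1^n,D))$. As in [6], approximate maximizers are allowed. Thus functions $\hat\theta_n\in\Theta_{k_n}$ of $X_1^n$ form a sequence of *lossy MLEs* if

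$$\operatorname{Prob}\Big\{L_n(\hat\theta_n)-\min_{\theta\in\Theta_{k_n}}L_n(\theta)\to0\Big\}=1.$$

We associate two objects with $\hat\theta_n$. The first is

$$\mu_n:=Q_{\hat\theta_n}(\,\cdot\mid B(X_1^n,D)).$$

This is the law of the first acceptable word in a random codebook drawn from the fitted model.

The second is a stationary refit of the model, needed because $Q_{\hat\theta_n}$ may be nonstationary or reducible. For a string $y$, let $\nu_y$ be the stationary law obtained by repeating $y$ periodically and shifting it uniformly. Define $\nu_{x,y}$ in the same way for a pair of strings. Let $\hat Q_n$ be the stationary chain of order $k_n$ with the same $(k_n+1)$st marginal as

$$\bar\nu_n:=\sum_y\mu_n(y)\nu_y.$$

This is one EM update of $\hat\theta_n$, with the transitions counted circularly.

**Proposition 3.1.** Every sequence of lossy MLEs has the following properties with probability 1.

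(a) $L_n(\hat\theta_n)\to R(D)$.

(b) If $\mathcal O$ is a weakly open set containing every joining that is optimal at $D$, then $\mu_n\{y:\nu_{X_1^n,y}\notin\mathcal O\}\to0$ exponentially fast.

(c) $\liminf_nh(\hat Q_n)\ge R(D)$.

In addition, some sequence of lossy MLEs has $h(\hat Q_n)\to R(D)$ a.s.

Parts (a) and (b) are variants of known results on universal lossy coding [10, 24] and on the statistics of good codes [12, 23]. The Appendix includes their proofs. The entropy statements lead to a criterion for consistency.

**Corollary 3.2.** Suppose that all joinings optimal at $D$ have the same reproduction law $Q^*$, and that $Q^*$ is a B-process. Then every sequence of lossy MLEs satisfies

$$\operatorname{Prob}\{\bar d(\hat Q_n,Q^*)\to0\}=1\tag{3.2}$$

if and only if $h(Q^*)=R(D)$.

## 4 Generic Sources

### 4.1 Rigidity

We measure the failure of rigidity by

$$\Delta(P,\beta):=\max\operatorname{Prob}\{Y_0\ne\tilde Y_0\}.$$

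The maximum is over stationary triples $(X,Y,\tilde Y)$ in which both $(X,Y)$ and $(X,\tilde Y)$ are $\beta$-optimal joinings of $P$.

Any two $\beta$-optimal joinings, including two copies of one, can be coupled conditionally independently given $X$. It follows that $\Delta(P,\beta)=0$ exactly when the $\beta$-optimal joining is unique and deterministic. The rigid ergodic sources are therefore the members of $\bigcap_{i\ge1}\mathcal U_i$, where

$$\mathcal U_i:=\{P\text{ ergodic}:\Delta(P,\beta)<1/i\text{ for all }\beta\in[1/i,i]\}.$$

**Proposition 4.1.** Each $\mathcal U_i$ is $\bar d$-open in the space of ergodic sources.

**Proposition 4.2.** For every ergodic $P$, every $i$ and every $\epsilon>0$, there is a $P'\in\mathcal U_i$ with $\bar d(P,P')<\epsilon$. If $P$ is a B-process, then $P'$ can be taken to be one as well.

Proposition 4.2 is the heart of the paper. To prove it, we choose finitely many good block codes along the rate distortion curve. We hash the output of each code and write the hash values over a small part of the source.

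A compressor for the new source must pay for these checksums, in rate or in distortion. A checksum is free, however, if the reproduction already determines the output of the corresponding code. We choose the checksum rates so that it always pays to determine a code that is almost as accurate as the reproduction itself. A small randomization of the rates makes the choice of that code unique. A strict convexity argument then forces every optimal reproduction to stay close to the output of that code.

Baire's theorem now gives the main result.

**Theorem 4.3.** Assume that the alphabets are finite and that (2.1) holds. The rigid sources form a dense $G_\delta$ subset of the stationary ergodic sources under $\bar d$. The rigid B-processes form a dense $G_\delta$ subset of the B-processes. For each such source, Proposition 2.1 holds at every $D\in(0,D_{\max})$.

### 4.2 Consistency of lossy MLEs

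**Theorem 4.4.** Let $P$ be ergodic and rigid, and let $0<D<D_{\max}$. Let $Q^*$ be the law of $\phi_D(X)$, and let $\phi_D(X)_1^n$ denote the first $n$ letters of $\phi_D(X)$. Under (3.1), every sequence of lossy MLEs satisfies (a)–(c) with probability 1.

(a) For every $\epsilon>0$, $\mu_n\{y:d_n(y,\phi_D(X)_1^n)>\epsilon\}\to0$ exponentially fast.

(b) If $\hat y_n$ maximizes $Q_{\hat\theta_n}(y)$ over $B(X_1^n,D)$, then

$$d_n(\hat y_n,\phi_D(X)_1^n)\to0,\qquad-\frac1n\log Q_{\hat\theta_n}(\hat y_n)\to R(D).$$

(c) $\hat Q_n\to Q^*$ weakly and in entropy. If $P$ is a B-process, then $\bar d(\hat Q_n,Q^*)\to0$.

The limit is shared by all optimal compressors:

(d) Let $\operatorname{len}_n$ be the length functions, in nats, of any fixed prefix codes on $T^n$. With probability 1, every sequence $y_n\in B(X_1^n,D)$ with $\limsup_n\operatorname{len}_n(y_n)/n\le R(D)$ satisfies $d_n(y_n,\phi_D(X)_1^n)\to0$.

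By (b), one string accounts for the whole lossy likelihood, up to a subexponential factor. Once the model is fitted, no random codebook is needed. It is enough to encode the most likely point of the ball losslessly under the model. Jalali, Montanari and Weissman [9] study compressors of this kind, with coefficients obtained from a different optimization.

### 4.3 Examples

#### 4.3.1 Example: memoryless sources

Let $P$ be memoryless and $0<D<D_{\max}$. An optimal joining is obtained by applying to each letter a channel proportional to $q(y)e^{-\beta\rho(x,y)}$ [1]. Since $R(D)>0$, the law $q$ is not a point mass. So this joining is not deterministic, and $P$ is not rigid.

Take fair coin flips with Hamming distortion, and let $h_2$ be the binary entropy function. A joining with distortion at most $D<1/2$ has $h(X|Y)\le h_2(D)$. Equality holds only if $X\oplus Y$ is i.i.d. Bernoulli$(D)$ and independent of $Y$. This forces $Q^*$ to be the fair coin law, so

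$$h(Q^*)=\log2>\log2-h_2(D)=R(D).$$

By Corollary 3.2, some sequence of approximate maximizers violates (3.2). Yet arbitrarily close to this source there are B-processes for which every such sequence satisfies (3.2), at every $D\in(0,D_{\max})$.

#### 4.3.2 Example: fixed-rate codes

Let $P$ be a rigid B-process, and let $a\ge2$ be an integer with $\log a<R(0)$. Choose $D$ with $R(D)=\log a$. Then $\phi_D(X)$ is a B-process of entropy $\log a$. By Ornstein's theorem [19], it is isomorphic to the uniform i.i.d. process on $a$ letters.

Composing $\phi_D$ with the isomorphism gives a stationary encoder into $a$ letters, and the inverse isomorphism is a decoder. The pair attains the distortion rate function exactly. It is an optimal code in the sense of [17].

#### 4.3.3 Example: Markov sources

Each $\mathcal U_i$ is open and dense among the B-processes, so it contains a dense set of mixing Markov chains. For these chains, any two optimal reproductions at a common slope $\beta\in[1/i,i]$ disagree with frequency less than $1/i$. Thus rigidity to any prescribed accuracy already occurs with finite memory.

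#### 4.3.4 Example: repeated letters

Suppose (2.1b) fails for the letters $y$ and $y'$. Interchanging them preserves information rate and distortion. A deterministic optimal joining that uses either letter therefore cannot be unique.

## A Appendix

Section A.1 contains the compactness arguments. Sections A.2 and A.3 prepare the construction for Proposition 4.2, first on one block and then on a long frame of blocks. Section A.4 completes that construction and proves the results about lossy MLEs.

### A.1 Semicontinuity

Stationary laws on a finite alphabet form a weakly compact set. The function $h(X|Y)$ is an infimum of continuous functions, so it is u.sc. Consequently, if $W_j\to W$ weakly and the source entropies converge to that of $W$, then

$$\liminf_jI(W_j)\ge I(W).\tag{A.1}$$

In particular, the extrema defining $F$ and $\Delta$ are attained.

#### A.1.1 Proof of Proposition 2.1

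Since $0<D<D_{\max}$, the convex function $R$ has a supporting line at $D$ with slope $-\beta$ for some $0<\beta<\infty$. Thus $R(D)+\beta D=F(P,\beta)$. Any joining optimal at $D$ is then $\beta$-optimal and has distortion exactly $D$. By rigidity it is unique and deterministic, and a deterministic joining has $I(W)=h(Y)$.

For (2.4), consider the laws of $(X,Y,\phi_D(X))$ under $W_i$. By (A.1), both reproductions in any weak limit are optimal at $D$, so they agree a.s. Applying (2.4) to $\phi_{D_i}$ with $D_i\to D$ gives continuity.

If $R$ were affine on a subinterval of $(0,D_{\max})$, two joinings with different distortions would be $\beta$-optimal for the same $\beta$. Rigidity excludes this. □

#### A.1.2 Proof of Proposition 4.1

Let $P^j\to P$ in $\bar d$ and $\beta_j\to\beta>0$. Take a $\beta$-optimal joining $(X,Y)$ of $P$ and an optimal $\bar d$-coupling $(X^j,X)$. Combine them conditionally independently given $X$.

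The information rate of $(X^j,Y)$ exceeds that of $(X,Y)$ by at most $H(X_0^j|X_0)$, which tends to $0$ by Fano's inequality. The distortions differ by at most $\rho_{\max}\bar d(P^j,P)$. Hence

$$\limsup_jF(P^j,\beta_j)\le F(P,\beta).$$

Now take triples attaining $\Delta(P^j,\beta_j)$. By the last display and (A.1), both reproductions in any weak limit are $\beta$-optimal for $P$. So $\Delta$ is jointly u.sc. Since $[1/i,i]$ is compact, the complement of $\mathcal U_i$ is closed. □

### A.2 A block problem with prices

In Sections A.2 and A.3 we fix $0<\beta_0\le\beta_1$, a number $\eta\in(0,1)$ and an ergodic source $P$. We assume that for some $\xi>0$ and all $\ell$,

$$P_\ell(x')\ge\xi P_\ell(x)\quad\text{whenever }x,x'\text{ differ in one coordinate}.\tag{A.2}$$

The slope $\beta$ always lies in $[\beta_0,\beta_1]$. In this section $X$ denotes a single block with law $P_\ell$, and

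$$f:=\min_Y\,[\ell^{-1}I(X;Y)+\beta E\rho_\ell(X,Y)].$$

The first lemma says that one description cannot yield two nearly optimal reproductions that are far apart.

**Lemma A.1.** There is a $c>0$, independent of $\ell$ and $\beta$, with the following property. If $V$ is a finite-valued random variable and $Y,U$ are $T^\ell$-valued functions of $V$, then

$$c\,Ed_\ell(Y,U)\le\frac2\ell I(X;V)+\beta E\rho_\ell(X,Y)+\beta E\rho_\ell(X,U)-2f.$$

*Proof.* Put $e_y(x):=e^{-\beta\ell\rho_\ell(x,y)}$. Choose a law $q$ on $T^\ell$ that maximizes $E\log Z(X)$, where $Z:=\sum_yq(y)e_y$. Let $\omega:=P_\ell/Z$. Differentiating toward a point mass gives the Kuhn–Tucker conditions

$$\sum_x\omega(x)e_y(x)\le1\quad\text{for every }y.\tag{A.3}$$

The channel $q(y)e_y(x)/Z(x)$ shows that $\ell f\le-E\log Z(X)$. Let $\pi_V$ be the conditional law of $X$ given $V$. Then $\ell$ times the right side of the lemma is at least

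$$2E\sum_x\pi_V(x)\log\frac{\pi_V(x)}{\omega(x)\sqrt{e_Y(x)e_U(x)}}\ \ge\ -2E\log\sum_x\omega(x)\sqrt{e_Y(x)e_U(x)}.\tag{A.4}$$

Fix $y,u\in T^\ell$ and consider the measure

$$\zeta(x):=\omega(x)\prod_{t=1}^\ell\frac{e^{-\beta\rho(x_t,y_t)}+e^{-\beta\rho(x_t,u_t)}}2.$$

Expanding the product and using (A.3) shows that $\zeta$ has mass at most $1$. Changing one coordinate multiplies $\zeta(x)$ by at least $\xi e^{-2\beta_1\rho_{\max}}$. So, after normalization, each coordinate takes each value with conditional probability at least

$$a_0:=\xi e^{-2\beta_1\rho_{\max}}/|S|,$$

given all the other coordinates. We also have

$$\sum_x\omega(x)\sqrt{e_y(x)e_u(x)}=\sum_x\zeta(x)\prod_t\frac1{\cosh\big(\beta[\rho(x_t,y_t)-\rho(x_t,u_t)]/2\big)}.$$

Every factor is at most $1$. If $y_t\ne u_t$, then (2.1b) supplies a value of $x_t$ at which the factor is at most $1-a_1$, where $a_1>0$ depends only on $\rho$ and $\beta_0$. Successive conditioning bounds the sum by $(1-a_0a_1)^{\ell d_\ell(y,u)}$. Inserting this in (A.4) proves the lemma with $c:=2a_0a_1$. □

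Next we place prices on finitely many distortion levels.

**Lemma A.2.** For any $w,\tau>0$ there are levels $D_1,\dots,D_N\ge0$ and prices $p_1,\dots,p_N>0$ with $2\sum_jp_j\le\tau$, such that the following holds. For each $D\in[0,\rho_{\max}]$ and each $\beta$, some $j$ satisfies

$$R(D_j)+\beta D_j+2\sum_{i:\,D_i>D+w}p_i\le R(D)+\beta D+p_j/2.\tag{A.5}$$

*Proof.* We first show that on any interval $[s,s']\subset[0,\infty)$, piecewise linear interpolation approximates $R$ within $p/4$ using $o(1/p)$ nodes, as $p\to0$.

Fix $t\in(s,s')$. On $[s,t]$, place a node each time $R$ has dropped by $p/4$. This takes at most $4(R(s)-R(t))/p+2$ nodes. On $[t,s']$ the right derivative of $R$ is bounded and monotone. So $O(p^{-1/2})$ nodes suffice to make both the length of each open cell and the oscillation of the derivative on it at most $\sqrt p/2$. The interpolation error is then at most $p/4$ on every cell. Since $R$ is continuous, letting $t\downarrow s$ proves the claim.

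Now treat the intervals $[lw,(l+1)w]$, $0\le l\le\rho_{\max}/w$, in order. Give all nodes of the $l$th interval a common price $p^{(l)}$, and use enough nodes for accuracy $p^{(l)}/4$. A shared endpoint is listed once for each interval. Let $b_l$ be twice the total price of these nodes.

By the claim, $b_l$ can be made arbitrarily small. Arrange that $b_0\le\tau/2$ and $b_{l+1}\le p^{(l)}/8$. Then $b_{l+1}\le b_l/8$, so

$$\sum_lb_l\le\tau,\qquad\sum_{l'>l}b_{l'}\le p^{(l)}/4.$$

Suppose $D$ lies in the $l$th interval. One of the two adjacent nodes, say $D_j$, has $R(D_j)+\beta D_j\le R(D)+\beta D+p^{(l)}/4$. Every node above $D+w$ belongs to a later interval. These two facts give (A.5). □

We now fix the constants of the construction, in the following order.

1. Let $\kappa:=\max_y|S|^{-1}\sum_xe^{-\beta_0\rho(x,y)}$. By (2.1c), $\kappa<1$. Choose $w,\tau>0$ with
$$4\tau+2\beta_1w\le c\eta,\qquad 2\tau/\log(1/\kappa)<\eta.$$

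2. Take $N$, $D_j$ and $p_j$ from Lemma A.2, and let $p_*:=\min_jp_j$. Choose an integer $K\ge4^N/\eta$ and put $\gamma:=p_*/(2K)$. Note that $\gamma\le p_*/8\le\tau$.

3. Choose $\delta>0$ with $\delta\le\min\{w,\gamma\eta\}$ and $(1+\beta_1)\delta\le p_*/4$.

4. Using (2.3), choose $\ell$ and block codes $U_j=U_j(X)$ such that
$$H(P_\ell)\le\ell(h(P)+\delta),\qquad H(U_j)\le\ell(R(D_j)+\delta),\qquad E\rho_\ell(X,U_j)\le D_j+\delta.$$

Each vector $z\in\{0,\dots,K-1\}^N$ determines perturbed prices

$$\epsilon_j:=p_j(1+z_j/K)\in[p_j,2p_j).$$

For $J\subset\{1,\dots,N\}$, write $\epsilon(J):=\sum_{j\in J}\epsilon_j$ and $U_J:=(U_j)_{j\in J}$. For any law $\pi$ on $S^\ell\times T^\ell$, define the cost

$$C_J(\pi):=\frac1\ell\big[H(P_\ell)-H_\pi(X|Y,U_J)\big]+\beta E_\pi\rho_\ell(X,Y)+\epsilon(J^c).$$

Call $\pi$ *admissible* if its first marginal is $P_\ell$. In that case the bracket equals $I(X;Y,U_J)$. So the cost describes $Y$ together with the codes in $J$, and pays the prices of the other codes. Let $C^*=C^*(\beta,z)$ be its minimum over $J$ and admissible $\pi$.

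**Lemma A.3.** Fix $\beta$. For all but a fraction at most $\eta$ of the vectors $z$, there is an index $j^*=j^*(\beta,z)$ such that

$$C_J(\pi)\ge C^*+\gamma\big(E_\pi d_\ell(Y,U_{j^*})-\eta\big)\tag{A.6}$$

for every $J$ and every admissible $\pi$.

*Proof.* We begin with an isolation argument in the manner of Mulmuley, Vazirani and Vazirani (1987) [18]. The minimum of $C_J$ over admissible laws has the form $f_J+\epsilon(J^c)$, where $f_J$ does not depend on $z$ and $f_\emptyset=f$.

Given $J\ne J'$, pick $j$ in their symmetric difference. As $z_j$ varies, the difference between the two minima moves in steps of size $p_j/K\ge2\gamma$. It therefore lies in $(-\gamma,\gamma)$ for at most one value of $z_j$. Outside a fraction $4^N/K\le\eta$ of the vectors, all $2^N$ minima are at least $\gamma$ apart. Call these vectors *good*.

Fix a good $z$ and let $J^*$ be the minimizing set. If $C_J(\pi)\ge C^*+\gamma$, then (A.6) holds for any index $j^*$. So suppose that $C_J(\pi)<C^*+\gamma$. Then $J=J^*$. Put $D:=E_\pi\rho_\ell(X,Y)$ and $\Sigma:=\sum_i\epsilon_i$.

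We claim that some $i\in J^*$ has $D_i\le D+w$. Suppose not, and take $j$ from (A.5). By (2.2),

$$C_J(\pi)-\Sigma\ge R(D)+\beta D-2\sum_{i:\,D_i>D+w}p_i\ge R(D_j)+\beta D_j-p_j/2.$$

On the other hand, the set $\{j\}$ and the reproduction $U_j$ give

$$C^*-\Sigma\le R(D_j)+\beta D_j+(1+\beta_1)\delta-p_j\le R(D_j)+\beta D_j-3p_j/4.$$

Hence $C_J(\pi)\ge C^*+p_j/4>C^*+\gamma$, a contradiction.

In particular $J^*$ is nonempty. Let $j^*$ be a member with the smallest level $D_{j^*}$. This choice does not depend on $\pi$, and the claim gives $E\rho_\ell(X,U_{j^*})\le D+2w$. With $V:=(Y,U_{J^*})$ we also have

$$\ell^{-1}I(X;V)+\beta D\le C_J(\pi)<C^*+\gamma\le f+2\tau.$$

Lemma A.1 now yields $c\,E_\pi d_\ell(Y,U_{j^*})\le4\tau+2\beta_1w\le c\eta$. The right side of (A.6) is then at most $C^*$, so (A.6) holds. □

### A.3 Checksums

We now build a source in which the prices are actually charged. All constants above stay fixed, and $n\to\infty$ through multiples of $\ell$. Bold letters denote strings of $n$ blocks of length $\ell$. The string $\mathbf u_j(\mathbf x)$ is obtained by applying $U_j$ to each block of $\mathbf x$. The *type* of $(\mathbf x,\mathbf y)$ is its empirical law on $S^\ell\times T^\ell$.

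The next lemma uses random binning [3] and the moment argument of Janson, Oleszkiewicz and Ruciński (2004) [11].

**Lemma A.4.** For each $z$ and all large $n$, there are maps $g_j:(T^\ell)^n\to\{1,\dots,\lceil e^{n\ell\epsilon_j}\rceil\}$ with the following property. Put $G(\mathbf x):=(g_j(\mathbf u_j(\mathbf x)))_{j\le N}$. For every $\mathbf y$, every type $\pi$ and every value $g$,

$$\#\{\mathbf x:(\mathbf x,\mathbf y)\text{ has type }\pi,\ G(\mathbf x)=g\}\le e\,n^{2N}A(\pi),$$

where

$$A(\pi):=\max_J\exp\{nH_\pi(X|Y,U_J)-n\ell\epsilon(J^c)\}.$$

*Proof.* Choose all values of all the $g_j$ independently and uniformly. Fix $(\mathbf y,\pi,g)$ and let $Z$ be the count. Then $EZ^k$ is the sum, over lists $\mathbf x^1,\dots,\mathbf x^k$ of strings having type $\pi$ with $\mathbf y$, of the probability that every entry is mapped to $g$.

Build the list one entry at a time. For a new entry $\mathbf x$, let $J$ be the set of $j$ such that $\mathbf u_j(\mathbf x)$ equals $\mathbf u_j$ of an earlier entry. Given $J$, there are at most $(k-1)^{|J|}$ choices for $(\mathbf u_j(\mathbf x))_{j\in J}$. For each choice, the bound on conditional type classes leaves at most $e^{nH_\pi(X|Y,U_J)}$ strings $\mathbf x$. The hash values with $j\notin J$ are new, so the entry multiplies the probability by at most $e^{-n\ell\epsilon(J^c)}$.

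Since $\sum_J(k-1)^{|J|}=k^N$, we get $EZ^k\le(k^NA(\pi))^k$. Take $k=n^2$. By Markov's inequality, the asserted bound fails with probability at most $e^{-n^2}$. There are only $e^{O(n)}$ triples $(\mathbf y,\pi,g)$, so a union bound finishes the proof. □

For large $n$, the map $G$ has at most $e^{2n\ell\tau}$ values. Put $m:=\lceil2n\ell\tau/\log(1/\kappa)\rceil$.

**Lemma A.5.** There are words $\chi(g)\in S^m$ such that, for any joint law of a hash value $G$ and a word $Y\in T^m$,

$$H(G|Y)\le\beta_0mE\rho_m(\chi(G),Y)+\log(m\log|T|+2).$$

*Proof.* Choose the words independently and uniformly. For fixed $y$, the variable

$$Z_y:=\sum_ge^{-\beta_0m\rho_m(\chi(g),y)}$$

is a sum of independent terms in $[0,1]$, and $EZ_y\le e^{2n\ell\tau}\kappa^m\le1$. Thus $Ee^{Z_y}\le e^{e-1}$, and

$$\operatorname{Prob}\{Z_y>m\log|T|+2\}<|T|^{-m}.$$

Some choice of words therefore has $Z_y\le m\log|T|+2$ for every $y$. Now bound $H(G|Y)$ by the cross entropy with the conditional law $e^{-\beta_0m\rho_m(\chi(g),y)}/Z_y$. □

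A *frame* has length $M:=n\ell+\ell+m$. It begins with $\ell$ runs. Each run consists of $n/\ell$ consecutive *data blocks* of length $\ell$, followed by one *spare* position. The last $m$ positions are *check* positions.

Given $X_1^M\sim P_M$, let $\mathbf X$ be its $n$ data blocks and let $\mathbf U_j:=\mathbf u_j(\mathbf X)$. The *modified frame* $X'$ keeps the data blocks, has a fixed letter in the spare positions, and has $\chi(G(\mathbf X))$ in the check positions. The modification depends on $z$ but not on $\beta$.

The spare positions ensure that

$$\text{the empirical law of the blocks of }\mathbf X\text{ tends to }P_\ell\text{ in probability}.\tag{A.7}$$

To see this, let $\sigma$ be the shift and fix $x\in S^\ell$. By the mean ergodic theorem, the frequency of $x$ in the first run tends in $L^2$ to a $\sigma^\ell$-invariant function $v$. Run $r$, for $0\le r<\ell$, is displaced by $r(n+1)\equiv r\pmod\ell$. Its frequency is therefore close in $L^2$ to $v\circ\sigma^r$. The average of these $\ell$ functions is $\sigma$-invariant, so it equals $P_\ell(x)$ by ergodicity.

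**Lemma A.6.** Fix $\beta$ and $z$.

(a) Some channel from $X'$ to $Y\in T^M$ satisfies
$$I(X';Y)+\beta ME\rho_M(X',Y)\le n\ell C^*+N\log2.$$

(b) Let $Y\in T^M$ have any joint law with $X'$, and let $\mathbf Y$ be its data blocks. Put $\Gamma:=\gamma(Ed_{n\ell}(\mathbf Y,\mathbf U_{j^*})-\eta)$ if $z$ is good, and $\Gamma:=0$ otherwise. Then
$$n\ell h(P)-H(X'|Y)+\beta ME\rho_M(X',Y)\ge n\ell\,[C^*+\Gamma-\delta-o(1)].$$
The $o(1)$ term is uniform in $\beta$, $z$ and $Y$.

*Proof.* For (a), let $(J,\pi)$ attain $C^*$. Apply the channel of $\pi$ independently to the data blocks. Reproduce every other letter with zero distortion, by a fixed map from (2.1a). Then $Y$ is a function of $\mathbf Y$, $\mathbf U_J$ and the hash values with $j\notin J$. The pair $(\mathbf Y,\mathbf U_J)$ is the output of a memoryless channel whose inputs each have law $P_\ell$. Hence

$$I(X';Y)\le nI_\pi(X;Y,U_J)+n\ell\epsilon(J^c)+N\log2.$$

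Adding the distortion term gives (a).

For (b), write $G:=G(\mathbf X)$ and let $Y^{\rm ch}$ be the check part of $Y$. Since $X'$ is a function of $\mathbf X$,

$$H(X'|Y)\le H(G|Y^{\rm ch})+H(\mathbf X|\mathbf Y,G).$$

By Lemma A.5, the first term is at most $\beta$ times the expected total distortion on the check positions, plus $O(\log n)$. Let $\hat\pi$ be the type of $(\mathbf X,\mathbf Y)$. There are polynomially many types, so Lemma A.4 bounds the second term by $E\log A(\hat\pi)+O(\log n)$. Since $\ell h(P)\ge H(P_\ell)-\ell\delta$, the left side in (b) is at least

$$n\ell\Big[E\min_JC_J(\hat\pi)-\delta\Big]-O(\log n).$$

Let $\pi$ be the admissible law with the same conditional distribution of $Y$ given $X$ as $\hat\pi$, defined arbitrarily where necessary. The total variation distance between $\pi$ and $\hat\pi$ equals the distance between their first marginals. By (A.7) it tends to $0$ in probability, at a rate that does not involve $Y$.

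The functions $C_J(\pi)$ and $E_\pi d_\ell(Y,U_j)$ are bounded and uniformly continuous, uniformly in $\beta$, $z$, $J$ and $j$. We may therefore apply (A.6) to $\pi$ and return to $\hat\pi$, with expected error $o(1)$. If $z$ is not good, we use $C_J(\pi)\ge C^*$ instead. Finally, $E_{\hat\pi}d_\ell(Y,U_{j^*})=d_{n\ell}(\mathbf Y,\mathbf U_{j^*})$, and (b) follows. □

### A.4 Proofs

#### A.4.1 Proof of Proposition 4.2

Take $[\beta_0,\beta_1]:=[1/i,i]$ and $0<\eta<\min\{\epsilon/2,1/(8i)\}$.

*The new source.* First replace each source letter, independently with probability $\eta$, by a uniform letter. This moves the source by at most $\eta$ in $\bar d$. It preserves ergodicity and the B-property, and it gives (A.2) with $\xi=\eta/|S|$. From now on $P$ and $X$ refer to this noisy source, and we use Sections A.2 and A.3.

Independently of $X$, divide time into frames by a stationary renewal process. Each frame carries an independent uniform vector $z$. With probability $1/2$ it is followed by one extra spare position. Let $\Lambda_t$ record the current $z$ and the position within the frame, or the fact that $t$ is an extra position.

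The process $\Lambda$ is an irreducible Markov chain with cycles of lengths $M$ and $M+1$, so it is mixing. Frames occur at rate $\lambda:=1/(M+1/2)$, and

$$h(\Lambda)=\lambda\log(2K^N).$$

Modify each frame as in Section A.3, and write a fixed letter in the extra positions. Call the resulting process $X'$ and its law $P'$. It is a stationary coding of $(X,\Lambda)$. So it is ergodic, and it is a B-process if $P$ is.

By the choice of $\tau$, the positions outside data blocks have frequency at most $\eta$ for large $n$. Hence $P'$ is within $2\eta<\epsilon$ of the original source. It remains to bound $\Delta(P',\beta)$, uniformly in $\beta$. We write $\operatorname{avg}$ for the uniform average over $z$.

*An upper bound on the optimal cost.* Use the channels of Lemma A.6(a) independently on the frames, and reproduce the extra positions with zero distortion. Conditioning on $\Lambda$ changes the information rate by at most $h(\Lambda)$. Given $\Lambda$, the information passed by independent channels is at most the sum of the individual informations. Therefore

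$$F(P',\beta)\le\lambda n\ell\,[\operatorname{avg}C^*+o(1)].\tag{A.8}$$

*A lower bound.* Let $(X',Y,\tilde Y)$ attain $\Delta(P',\beta)$. Adjoin $(X,\Lambda)$, conditionally independently of $(Y,\tilde Y)$ given $X'$. Let a subscript $z$ denote conditioning on the event that a frame with vector $z$ starts at time $1$. Under this conditioning $X_1^M$ still has law $P_M$. We have

$$h(X')\ge\lambda n\ell\,h(P),$$

$$h(X'|Y)\le h(\Lambda)+\lambda\operatorname{avg}H_z\big((X')_1^M\,\big|\,Y_1^M\big),$$

$$E\rho(X_0',Y_0)\ge\lambda M\operatorname{avg}E_z\rho_M\big((X')_1^M,Y_1^M\big).$$

For the first inequality, condition on $\Lambda$. The process $X'$ contains the data letters of $X$, and any $r$ coordinates of $X$ have entropy at least $rh(P)$. For the second, describe $\Lambda$ and then describe each frame given its own reproduction. The third simply omits the extra positions.

Combining these inequalities with Lemma A.6(b) gives

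$$F(P',\beta)\ge\lambda n\ell\,[\operatorname{avg}C^*+\operatorname{avg}\Gamma-\delta-o(1)].\tag{A.9}$$

*Conclusion.* The error terms in (A.8) and (A.9) are uniform in $\beta$ and in the triple, and $\delta\le\gamma\eta$. So one sufficiently large $n$ gives $\operatorname{avg}\Gamma\le2\gamma\eta$ for every $\beta\in[\beta_0,\beta_1]$. It follows that

$$\operatorname{avg}\big[\mathbf 1\{z\text{ good}\}\,E_zd_{n\ell}(\mathbf Y,\mathbf U_{j^*})\big]\le3\eta.$$

The same bound holds for $\tilde Y$, with the same index $j^*(\beta,z)$. By the triangle inequality, data positions in good frames contribute at most $6\eta$ to $\operatorname{Prob}\{Y_0\ne\tilde Y_0\}$. Data positions in the other frames contribute at most $\eta$, and so do the positions outside data blocks. Thus $\Delta(P',\beta)\le8\eta<1/i$ for every $\beta\in[1/i,i]$. □

#### A.4.2 Proof of Proposition 3.1

We begin with a sample converse in the spirit of Kieffer (1991) [14] and of [15].

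**Lemma A.7.** Let $P$ be ergodic. Let $q_n\ge0$ be nonrandom weights on $T^n$ with total mass at most $e^{o(n)}$. Let $\mathcal K$ be a closed set of stationary laws on $(S\times T)^{\mathbb Z}$. Write $I(\mathcal K)$ for the minimum of $I$ over the joinings of $P$ in $\mathcal K$, with $\min\emptyset:=\infty$. Then a.s.

$$\liminf_n-\frac1n\log q_n\{y:\nu_{X_1^n,y}\in\mathcal K\}\ge I(\mathcal K).$$

*Proof.* Fix $r<I(\mathcal K)$. The continuous functions

$$H_k(W):=H_W(X_0\mid X_{-k}^{-1},Y_{-k}^k)$$

decrease to $h(X|Y)$. By compactness, for some $k$ the open set $\mathcal V:=\{H_k<h(P)-r\}$ contains every joining of $P$ in $\mathcal K$. The source marginals of the compact set $\mathcal K\setminus\mathcal V$ then avoid a neighborhood of $P$. Since $\nu_{X_1^n}\to P$ a.s., eventually $\nu_{X_1^n,y}\in\mathcal K$ implies $\nu_{X_1^n,y}\in\mathcal V$.

For each $y$, at most $e^{n(h(P)-r+o(1))}$ strings $x$ have $\nu_{x,y}\in\mathcal V$. Indeed, the conditional law $p$ appearing in $H_k(\nu_{x,y})$ takes polynomially many values. With circular indices,

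$$\prod_{t=1}^np(x_t\mid x_{t-k}^{t-1},y_{t-k}^{t+k})=e^{-nH_k(\nu_{x,y})}.$$

For fixed $p$ and $y$, the sum of this product over all $x$ is at most $|S|^k$, as one sees by dropping the first $k$ factors. The count follows.

Fix $\alpha>0$. By the Shannon–McMillan–Breiman theorem, eventually $P_n(X_1^n)\le e^{-n(h(P)-\alpha)}$. The expectation of $q_n\{y:\nu_{X_1^n,y}\in\mathcal V\}$ restricted to this event is at most $e^{-n(r-\alpha-o(1))}$. Markov's inequality and the Borel–Cantelli lemma give the lower limit $r-2\alpha$. Now let $\alpha\downarrow0$ and $r\uparrow I(\mathcal K)$. □

Apply the lemma to $q_n(y):=\max_{\theta\in\Theta_{k_n}}Q_\theta(y)$. Strings with the same transition counts share a maximizer. So the total mass is at most $(n+1)^{|T|^{k_n+1}}$, which is $e^{o(n)}$ by (3.1). Taking $\mathcal K:=\{W:\rho(W)\le D\}$ gives

$$\liminf_n\min_\theta L_n(\theta)\ge R(D)\quad\text{a.s.}\tag{A.10}$$

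Write $k:=k_n$. For $y\in T^n$, let $\theta_y$ be the transition matrix of $\nu_y$ on the contexts that occur. On all other contexts, let it emit a fixed letter $y^\circ$. If $y\in B(X_1^n,D)$, then

$$L_n(\theta_y)\le-\frac1n\log Q_{\theta_y}(y)\le H_{\nu_y}(Y_0|Y_{-k}^{-1})+\frac kn\log|T|.\tag{A.11}$$

Let $\tilde y_n$ be a point of the ball with the fewest distinct circular words of length $k+1$, and let $v_n$ be their number. We claim that

$$\limsup_n\frac{\log v_n}{k+1}\le R(D)\quad\text{a.s.}\tag{A.12}$$

Fix $0<\alpha<D/2$. By (2.3) there is a block code of some length $\ell$, with distortion at most $D-\alpha$ and with $b\le e^{\ell(R(D-2\alpha)+\alpha)}$ codewords. Apply the ergodic theorem to the distortion of this code on overlapping blocks. For large $n$, one of the $\ell$ alignments then gives a point of the ball, after the ends are padded with pieces of codewords. This point has at most $\ell b^{(k+1)/\ell+2}+k$ distinct circular words of length $k+1$. Letting $n\to\infty$ and then $\alpha\downarrow0$ proves (A.12).

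By stationarity, the conditional entropy in (A.11) is at most $(k+1)^{-1}\log v_n$ when $y=\tilde y_n$. So (A.10)–(A.12) show that $\min_\theta L_n(\theta)\to R(D)$ a.s. This proves (a). It also shows that $\theta_{\tilde y_n}$ is a sequence of lossy MLEs.

For (b), take $\mathcal K:=\{W:\rho(W)\le D\}\setminus\mathcal O$. Then $I(\mathcal K)>R(D)$, so Lemma A.7 and (a) give exponential decay. The optimal joinings form a compact set, so it is enough to consider countably many sets $\mathcal O$.

For (c), concavity of conditional entropy and (A.11) give

$$h(\hat Q_n)=H_{\bar\nu_n}(Y_0|Y_{-k}^{-1})\ge\sum_y\mu_n(y)H_{\nu_y}(Y_0|Y_{-k}^{-1})\ge\min_\theta L_n(\theta)-\frac kn\log|T|.$$

For the last assertion, take $\hat\theta_n:=\theta_{\tilde y_n}$. Within $k$ steps, this chain either enters the closed class of contexts occurring in $\tilde y_n$ or is absorbed in the constant context $y^\circ\cdots y^\circ$. Hence the $(k+1)$st marginal of $\bar\nu_n$ gives mass at least $1-2k/n$ to a set of at most $v_n+1$ words. Therefore

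$$h(\hat Q_n)\le\frac{\log(2(v_n+1))}{k+1}+\frac{2k}n\log|T|.$$

Together with (A.12) and (c), this gives $h(\hat Q_n)\to R(D)$. □

#### A.4.3 Proof of Corollary 3.2

Proposition 3.1(b) implies that $\bar\nu_n\to Q^*$ weakly. Since $k_n\to\infty$, also $\hat Q_n\to Q^*$ weakly. Entropy is u.sc., so Proposition 3.1(c) gives

$$R(D)\le\liminf_nh(\hat Q_n)\le\limsup_nh(\hat Q_n)\le h(Q^*).\tag{A.13}$$

So far we have not used that $Q^*$ is a B-process.

Suppose $h(Q^*)=R(D)$, and fix $\epsilon>0$. Because $Q^*$ is finitely determined, all mixing processes sufficiently close to it, weakly and in entropy, lie within $\epsilon$ of it in $\bar d$. By (A.13), $\hat Q_n$ is eventually inside such an open neighborhood.

The chain $\hat Q_n$ is a limit, weakly and in entropy, of mixing chains. These are obtained by mixing its $(k_n+1)$st marginal with a small amount of the uniform law. Lower semicontinuity of $\bar d$ therefore gives $\bar d(\hat Q_n,Q^*)\le\epsilon$ eventually. This proves (3.2).

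Conversely, apply (3.2) to the last sequence in Proposition 3.1. Entropy is $\bar d$-continuous, so $h(Q^*)=R(D)$. □

#### A.4.4 Proof of Theorem 4.4

Given $\epsilon>0$, choose a code $\psi$ with a finite window such that $\operatorname{Prob}\{\psi(X)_0\ne\phi_D(X)_0\}<\epsilon/3$. The set

$$\mathcal O:=\big\{W:W\{Y_0\ne\psi(X)_0\}<\epsilon/3\big\}$$

is open and contains the unique optimal joining. By the ergodic theorem, a.s. for large $n$,

$$\nu_{X_1^n,y}\in\mathcal O\quad\Longrightarrow\quad d_n(y,\phi_D(X)_1^n)\le\epsilon.\tag{A.14}$$

Part (a) now follows from Proposition 3.1(b).

The exponential growth rate of a $d_n$-ball of radius $\epsilon$ tends to $0$ with $\epsilon$. So (a) implies that $\mu_n(\hat y_n)=e^{-o(n)}$. With Proposition 3.1(a), this gives the second limit in (b). It also gives the first, because the strings at distance more than $\epsilon$ have exponentially small total mass.

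For (c), use the weak convergence in Section A.4.3, together with (A.13) and $h(Q^*)=R(D)$. If $P$ is a B-process, so is its coding $Q^*$, and Corollary 3.2 applies.

For (d), the weights $q_n:=e^{-\operatorname{len}_n}$ have mass at most $1$ by Kraft's inequality. Apply Lemma A.7 with $\mathcal K:=\{W:\rho(W)\le D\}\setminus\mathcal O$. For some $\alpha>0$, eventually every $y\in B(X_1^n,D)$ with $\nu_{X_1^n,y}\notin\mathcal O$ has $\operatorname{len}_n(y)\ge n(R(D)+\alpha)$. Hence $\nu_{X_1^n,y_n}\in\mathcal O$ eventually, and (A.14) finishes the proof. □
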